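# STABILITY OF NASH EQUILIBRIUM UNDER PRIVATE TILTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tilt perturbations that test the stability of a local Nash equilibrium are normally taken to be known to all the agents. Here an agent need not know the tilts of its rivals. For $\mathcal C^2$ costs, arbitrary closed convex strategy sets and $1\le p\le\infty$, a pointwise second-order condition is shown to be necessary and sufficient for the equilibrium to stay strongly stable, with a single local Lipschitz constant in $L^p$, under all finite information structures with a common prior. For scalar decisions it becomes a condition on the Jacobian: Rosen's condition when $p=2$, weighted diagonal dominance when $p=1$ or $\infty$, and weighted $\ell^p$ accretivity in general.

**Keywords:** *Nash equilibrium, multi-agent optimization, tilt stability, private information, coderivatives, strong metric regularity*

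## 1 Introduction

A standard way to probe a local minimum is to subtract a small linear term from the objective, a *tilt*, and ask whether the minimizer moves in a Lipschitz manner. Rockafellar [14] carried this over to multi-agent optimization, where each agent receives a tilt of its own. His formulation has a feature that cannot arise with one agent: the perturbed equilibrium is computed as though everyone knew everyone else's tilt. But a tilt is a shift in one agent's marginal costs, which its rivals may well be unable to observe. Does stability survive when the tilts are private? This paper answers that question with a necessary and sufficient condition.

There are $N\ge2$ agents. Agent $k$ chooses $x_k$ from a nonempty closed convex set $C_k\subset\mathbb R^{n_k}$ and has a $\mathcal C^2$ cost function $f_k(x_k,x_{-k})$. Let $F_k=\nabla_{x_k}f_k$. We fix throughout a variational Nash equilibrium $\bar x$, which means that

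$$\bar z_k:=-F_k(\bar x)\in N_{C_k}(\bar x_k)\quad\text{for }k=1,\dots,N,\tag{1.1}$$

where $N_{C_k}$ is the normal cone mapping. The Jacobian of $F=(F_1,\dots,F_N)$ at $\bar x$ is denoted by $H$ and its blocks by $H_{kj}$. The diagonal blocks are symmetric. The letter $p$ will always be an exponent.

**Definition 1.1** (information structure). *An information structure $\mathcal I$ consists of a finite set $\Omega$ of states, a probability on $\Omega$ giving every state positive weight, and a partition $\mathcal P_k$ of $\Omega$ for each agent. The cells $\tau\in\mathcal P_k$ are the types of agent $k$.*

Let $\mathbb E_k$ be the conditional expectation given $\mathcal P_k$. Let $L_k$ be the space of functions $\Omega\to\mathbb R^{n_k}$ that are constant on the cells of $\mathcal P_k$. Decisions and tilts now belong to $L=L_1\times\cdots\times L_N$, which we equip with

$$\|x\|_p=\Big(\sum\nolimits_k\mathbb E|x_k|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_{k,\omega}|x_k(\omega)|.$$

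Under a tilt $v\in L$, type $\tau$ of agent $k$ seeks to minimize

$$\mathbb E[f_k(\xi,x_{-k})\mid\tau]-v_k(\tau)\cdot\xi\tag{1.2}$$

over $\xi\in C_k$. This is again a finite-dimensional multi-agent problem, with the types as its agents. Its equilibrium mapping is

$$E_{\mathcal I}(v)=\{x\in L\mid v_k-\mathbb E_kF_k(x)\in N_{C_k}(x_k)\text{ in every state, for all }k\}.\tag{1.3}$$

The constant function $\bar x$ belongs to $E_{\mathcal I}(0)$. We ask for the strong stability of [14, Definition 3.3] in all these problems, with a common Lipschitz constant.

**Definition 1.2** (stability under private tilts). *For $p\in[1,\infty]$, the equilibrium $\bar x$ is $p$-stable if there is a constant $\kappa$ with the following property. For every $\mathcal I$ there are a neighborhood $V$ of $0$ in $L$ and neighborhoods $X_\tau$ of $\bar x_k$, one for each type $\tau$ of each agent $k$, such that:*

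*(a) for $v\in V$, exactly one $x=e(v)\in E_{\mathcal I}(v)$ has $x_k(\tau)\in X_\tau$ for all $k$ and $\tau$, and $\|e(v)-e(v')\|_p\le\kappa\|v-v'\|_p$ for $v,v'\in V$;*

*(b) for $x=e(v)$, the point $x_k(\tau)$ is the only minimizer of (1.2) over $C_k\cap X_\tau$.*

The neighborhoods may depend on $\mathcal I$, but $\kappa$ may not. Public tilts correspond to a single state, and there the choice of $p$ is immaterial. With private tilts it will matter.

The criterion uses the coderivatives of the normal cone mappings. Let $\Gamma_k$ be the cone of pairs $(w_k,u_k)$ with $u_k\in D^*N_{C_k}(\bar x_k|\bar z_k)(w_k)$. Equivalently, $(u_k,-w_k)$ is a limiting normal to $\operatorname{gph}N_{C_k}$ at $(\bar x_k,\bar z_k)$. The *strong second-order condition* for agent $k$ is

$$w_k\cdot[H_{kk}w_k+u_k]>0\quad\text{for all }(w_k,u_k)\in\Gamma_k\text{ with }w_k\ne0.\tag{1.4}$$

To this we add a condition on the way the agents interact.

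**Definition 1.3** (interaction condition). *For $1\le p<\infty$, condition $(\mathrm M_p)$ requires multiplier functions $a_k:\Gamma_k\to\mathbb R^{n_k}$ that are positively homogeneous of degree $p-1$, bounded on bounded sets and zero at the origin, such that*

$$\sum_ka_k(w_k,u_k)\cdot[(Hw)_k+u_k]\ \ge\ \sum_k|w_k|^p\quad\text{whenever }(w_k,u_k)\in\Gamma_k\text{ for all }k.\tag{1.5}$$

*Condition $(\mathrm M_\infty)$ requires norms $\|\cdot\|_{(k)}$ on $\mathbb R^{n_k}$ and a number $\rho<1$ such that, for every $k$,*

$$\Big\|\sum_{j\ne k}H_{kj}w_j\Big\|_{(k)}\le\rho\max_{j\ne k}\|H_{jj}w_j+u_j\|_{(j)}\quad\text{whenever }(w_j,u_j)\in\Gamma_j\text{ for all }j\neq k.\tag{1.6}$$

The essential restriction in (1.5) is that the multiplier of an agent may depend only on that agent's own pair.

**Theorem 1.4** (second-order criterion under private tilts). *Let $p\in[1,\infty]$. The equilibrium $\bar x$ is $p$-stable if and only if every agent satisfies the strong second-order condition and $(\mathrm M_p)$ holds.*

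A pointwise criterion built from coderivatives was sought in [14] for public tilts. Exact criteria in that setting are known, for instance, for polyhedral sets [5] and for nonlinear programming constraints [4]. In general, however, the coderivative test characterizes the Aubin property [15, 9.40] and says nothing directly about single-valuedness. Moreover (1.4) is not necessary for stability under public tilts [4, Example 3.2]. Theorem 1.4 does not address the public problem. It shows that under private tilts (1.4) is necessary, and that coderivatives decide the matter for all closed convex sets.

The literature on incomplete information offers two kinds of sufficient conditions.

- Ui [19], extending Radner [13] and Rosen [16], obtains uniqueness of Bayesian equilibrium from monotonicity. The local counterpart is $(\mathrm M_2)$ with $a_k$ a multiple of $w_k$.
- Contraction conditions, descending from the diagonal dominance of Gabay and Moulin [7], are used by Weinstein and Yildiz [20] and Su and Xu [18]. The local counterpart is $(\mathrm M_\infty)$.

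Those results are global and allow more general type spaces than ours. Sensitivity to higher-order beliefs in games with scalar decisions is tied to local rationalizability in [21].

The closest earlier converse appears to be that of Miyashita and Ui [11]. They treat unconstrained scalar decisions with linear best responses, and possibly a continuum of agents. They give a numerical range condition that is sufficient for uniqueness under all signal structures, and an eigenvalue condition that is necessary. The two agree when interactions are symmetric. For local Lipschitz stability with finitely many agents, Theorem 1.4 leaves no gap between necessity and sufficiency. It covers asymmetric interactions, vector decisions, constraints and all exponents.

Section 2 reduces stability to a linear inequality, and Section 3 converts that inequality into multipliers. Section 4 puts the criterion in explicit form for several classes of games.

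## 2 Reduction to a linear test

We need the following result from single-agent optimization.

**Theorem 2.1** (tilt stability and full stability, [12], [9], as in [14, Theorem 2.5] and its proof). *Let $C$ be closed and convex, let $\varphi(q,\xi)$ be $\mathcal C^2$, and suppose $\bar z=-\nabla_\xi\varphi(\bar q,\bar\xi)\in N_C(\bar\xi)$. The following are equivalent.*

*(a) $w\cdot\nabla^2_{\xi\xi}\varphi(\bar q,\bar\xi)w+w\cdot u>0$ whenever $w\ne0$ and $u\in D^*N_C(\bar\xi|\bar z)(w)$.*

*(b) There is a neighborhood $X$ of $\bar\xi$ such that, for $\eta$ near $0$, the inclusion $\eta-\nabla_\xi\varphi(\bar q,\xi)\in N_C(\xi)$ has exactly one solution in $X$. This solution is Lipschitz in $\eta$ and is the only minimizer of $\varphi(\bar q,\xi)-\eta\cdot\xi$ over $C\cap X$.*

*(c) The same holds with $(\eta,q)$ varying near $(0,\bar q)$.*

Suppose that agent $k$ satisfies (1.4). Apply the theorem to the quadratic expansion of $f_k(\cdot,\bar x_{-k})$. For $\theta$ near $0$, the inclusion

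$$\theta-F_k(\bar x)-H_{kk}(\xi-\bar x_k)\in N_{C_k}(\xi)\tag{2.1}$$

then has a unique solution $\xi=b_k(\theta)$ near $\bar x_k$, and $b_k$ is Lipschitz.

Since $b_k(\theta)$ is the unique minimizer of the tilted quadratic over a fixed compact set, $b_k$ is the gradient of a convex conjugate function. Its Jacobians, where they exist, are therefore symmetric and positive semidefinite. Let $\mathcal M_k$ be the nonempty compact set of limits of $\nabla b_k(\theta^\nu)$ along points of differentiability $\theta^\nu\to0$. Its convex hull $\operatorname{co}\mathcal M_k$ is Clarke's generalized Jacobian of $b_k$ at $0$.

**Lemma 2.2** (coderivatives through best responses). *Assume (1.4) and let $\theta=H_{kk}w+u$. If $w=M\theta$ for some $M\in\mathcal M_k$, then $(w,u)\in\Gamma_k$. If $(w,u)\in\Gamma_k$, then $w=M\theta$ for some $M\in\operatorname{co}\mathcal M_k$.*

**Proof.** By the sum rule [15, 10.43] and passage to the inverse mapping, $(w,u)\in\Gamma_k$ is equivalent to $-w\in D^*b_k(0)(-\theta)$. For every $\eta$ we have

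$$\{M^{\top}\eta\mid M\in\mathcal M_k\}\subset D^*b_k(0)(\eta)\subset\{M^{\top}\eta\mid M\in\operatorname{co}\mathcal M_k\}.$$

The first inclusion follows by taking limits of normals at points of differentiability, and the second is in [15, 9.62]. Finally, $M^\top=M$. $\square$

Let $B$ be $H$ with its diagonal blocks replaced by zero. Given $\mathcal I$, a *selection* $M$ assigns to each type $\tau$ of each agent $k$ a matrix $M_k(\tau)\in\operatorname{co}\mathcal M_k$. It is *pure* if all these matrices lie in the sets $\mathcal M_k$. A selection acts blockwise on $L$ and defines a linear operator $R_M:L\to L$ by

$$(R_M\theta)_k=\theta_k+\mathbb E_k(BM\theta)_k.\tag{2.2}$$

If $w=M\theta$ and $u_k=\theta_k-H_{kk}w_k$, the right side equals $\mathbb E_k[(Hw)_k+u_k]$.

**Definition 2.3** (linear test). *With (1.4) holding for all agents, the test $(\mathrm T_p)$ is passed if there is a constant $K$ such that*

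$$\|\theta\|_p\le K\|R_M\theta\|_p\tag{2.3}$$

*for every $\mathcal I$, every pure selection $M$ and every $\theta\in L$.*

Private information has a convexifying effect, and this is why coderivatives will suffice.

**Lemma 2.4** (private randomization). *If $(\mathrm T_p)$ is passed, then (2.3) holds for all selections, with the same $K$.*

**Proof.** Write $M_k(\tau)=\sum_i\lambda_{\tau,i}M_{\tau,i}$ with positive weights summing to one and $M_{\tau,i}\in\mathcal M_k$. Enlarge the structure as follows. Once $\omega$ has been drawn, each agent $k$ independently draws an index $i_k$ with the weights belonging to its type $\tau$, and observes $(\tau,i_k)$. Assign $M_{\tau,i_k}$ to this new type, obtaining a pure selection $M'$, and leave $\theta$ unchanged.

Given $(\tau,i_k)$, the state $\omega$ has the same conditional distribution as given $\tau$. Given $(\omega,i_k)$, the mean of $M'_j$ is $M_j(\omega)$ for $j\ne k$. Since $B$ has no diagonal blocks, $R_{M'}\theta=R_M\theta$. The norms are unchanged as well. $\square$

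**Theorem 2.5** (reduction). *The equilibrium $\bar x$ is $p$-stable if and only if every agent satisfies (1.4) and $(\mathrm T_p)$ is passed.*

**Proof.** *Necessity of (1.4).* Suppose $\bar x$ is $p$-stable and fix $k$. Take two equally likely states, which agent $k$ can distinguish and the others cannot. Let $(\xi,\eta)$ and $(\xi',\eta')$ be pairs near $(\bar x_k,0)$ satisfying

$$\eta-F_k(\xi,\bar x_{-k})\in N_{C_k}(\xi).\tag{2.4}$$

Listing values by state, put $x_k=(\xi,\xi')$ and $v_k=(\eta,\eta')$. For $j\ne k$ put

$$x_j=\bar x_j,\qquad v_j=\tfrac12F_j(\xi,\bar x_{-k})+\tfrac12F_j(\xi',\bar x_{-k})+\bar z_j.$$

Then $x\in E_{\mathcal I}(v)$ and $(v,x)$ is near $(0,\bar x)$, so $x=e(v)$. Interchanging the two pairs gives another equilibrium with the same $v_j$ for $j\ne k$. Definition 1.2(a) therefore yields $|\xi-\xi'|\le\kappa|\eta-\eta'|$.

Let $P$ be the projection onto $C_k$. The solutions of (2.4) are parameterized by

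$$\xi=P(y),\qquad \eta=F_k(P(y),\bar x_{-k})+y-P(y).$$

The estimate just proved shows that the continuous mapping $y\mapsto\eta$ is injective near $\bar x_k+\bar z_k$. By invariance of domain it is open there. Thus (2.4) has a locally unique Lipschitz solution for all $\eta$ near $0$. By Definition 1.2(b), this solution uniquely minimizes $f_k(\xi,\bar x_{-k})-\eta\cdot\xi$ over the part of $C_k$ in a fixed neighborhood of $\bar x_k$. Theorem 2.1 now gives (1.4).

*A parameterization of the equilibria.* Assume from now on that all agents satisfy (1.4). Write $F(x)=F(\bar x)+H(x-\bar x)+g(x)$, so that $g$ is $\mathcal C^1$ with $g(\bar x)=0$ and $\nabla g(\bar x)=0$. For any $\mathcal I$, set

$$\theta_k=v_k-\mathbb E_k\big[B(x-\bar x)+g(x)\big]_k.\tag{2.5}$$

The inclusion in (1.3) then becomes (2.1). Near $(0,\bar x)$, the graph of $E_{\mathcal I}$ consequently consists of the pairs $(G(\theta),b(\theta))$ with $\theta$ near $0$, where $b$ acts typewise and

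$$G_k(\theta)=\theta_k+\mathbb E_k\big[B(b(\theta)-\bar x)+g(b(\theta))\big]_k.$$

Conditional expectations do not increase $L^p$ norms. For that reason the constants $c$ below are independent of $\mathcal I$.

*Necessity of $(\mathrm T_p)$.* By (2.5) and $p$-stability, for $\theta,\theta'$ near $0$,

$$\|\theta-\theta'\|_p\le\|G(\theta)-G(\theta')\|_p+c\|b(\theta)-b(\theta')\|_p\le(1+c\kappa)\|G(\theta)-G(\theta')\|_p.$$

Given a pure selection $M$, choose for each type points of differentiability $\theta_k^\nu(\tau)\to0$ with $\nabla b_k(\theta_k^\nu(\tau))\to M_k(\tau)$. Then $G$ is differentiable at $\theta^\nu$ and $\nabla G(\theta^\nu)\to R_M$. The displayed bound passes to these derivatives and to their limit. This gives (2.3) with $K=1+c\kappa$.

*Sufficiency.* Let $\varepsilon>0$. We use the mean value theorem for generalized Jacobians and their upper semicontinuity [2, 2.6.5 and 2.6.2]. They provide $\delta>0$ such that, whenever $\|\theta\|_\infty,\|\theta'\|_\infty<\delta$, some selection $M$ satisfies

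$$\big|[b(\theta)-b(\theta')-M(\theta-\theta')]_k\big|\le\varepsilon|\theta_k-\theta_k'|\quad\text{in every state, for all }k.$$

Decreasing $\delta$, we may also take $g$ to be $\varepsilon$-Lipschitz on the values that occur. Then

$$\|G(\theta)-G(\theta')-R_M(\theta-\theta')\|_p\le c\varepsilon\|\theta-\theta'\|_p.$$

If $c\varepsilon K\le\frac12$, Lemma 2.4 gives $\|\theta-\theta'\|_p\le2K\|G(\theta)-G(\theta')\|_p$. By invariance of domain, $G$ maps $\{\|\theta\|_\infty<\delta\}$ onto a neighborhood of $0$. Thus $e=b\circ G^{-1}$ is a single-valued localization of $E_{\mathcal I}$, with a Lipschitz constant independent of $\mathcal I$.

It remains to verify local optimality. The first term in (1.2) is a $\mathcal C^2$ function of $\xi$ and of the finite-dimensional parameter $x_{-k}$. At the reference point its gradient in $\xi$ is $F_k(\bar x)$ and its hessian in $\xi$ is $H_{kk}$. Apply Theorem 2.1(c) to each of the finitely many types. After shrinking the sets $X_\tau$ and then $V$, we obtain Definition 1.2(b). $\square$

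## 3 Construction of the multipliers

For finite $p$ we will dualize over probability distributions, as Hart and Schmeidler [8] did for correlated equilibrium, and then use a fixed point theorem to obtain homogeneity. For $p=\infty$ we will attach states of small probability to an existing structure, a device that goes back to Rubinstein [17].

**Proof of Theorem 1.4.** By Theorem 2.5 it suffices to show that, under (1.4), conditions $(\mathrm M_p)$ and $(\mathrm T_p)$ are equivalent. Put

$$\Delta_k=\{(\theta_k,M\theta_k)\mid\theta_k\in\mathbb R^{n_k},\ M\in\operatorname{co}\mathcal M_k\}.$$

This set is invariant under multiplication by every real number. Its elements $\gamma_k=(\theta_k,w_k)$ satisfy $|w_k|\le\ell|\theta_k|$ for some constant $\ell>0$. By Lemma 2.2, the change of variables $\theta_k=H_{kk}w_k+u_k$ carries $\Gamma_k$ into $\Delta_k$. For $\gamma=(\gamma_1,\dots,\gamma_N)$ let

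$$r_k(\gamma)=\theta_k+(Bw)_k=(Hw)_k+u_k.$$

*$(\mathrm M_p)$ implies $(\mathrm T_p)$ for $p<\infty$.* Take a pure selection $M$ and $\theta\in L$ with $\|\theta\|_p=1$. Let $w=M\theta$ and $u_k=\theta_k-H_{kk}w_k$. By Lemma 2.2, (1.5) holds in every state. The function $a_k(w_k,u_k)$ is constant on the types of agent $k$ and is bounded by a constant times $|\theta_k|^{p-1}$. Taking expectations and applying Hölder's inequality, we get

$$\|w\|_p^p\le\sum_k\mathbb E\big[a_k(w_k,u_k)\cdot(R_M\theta)_k\big]\le c\|R_M\theta\|_p.$$

By (2.2) we also have $1\le\|R_M\theta\|_p+c\|w\|_p$. Together these bound $\|R_M\theta\|_p$ away from zero, uniformly. Note that (1.5) was used only for the pairs that come from the sets $\mathcal M_k$.

*$(\mathrm T_p)$ implies $(\mathrm M_p)$ for $p<\infty$.* Let $\psi$ be the convex conjugate of $K^p|\cdot|^p$, so that

$$K^p|r|^p=\max_a\{a\cdot r-\psi(a)\}.\tag{3.1}$$

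For $p>1$ we have $\psi(a)=c_p|a|^{p/(p-1)}$ with $c_p>0$. For $p=1$, $\psi$ is the indicator of the ball of radius $K$. We look for functions $a_k$ on $\Delta_k$ such that

$$\sum_k\big[a_k(\gamma_k)\cdot r_k(\gamma)-\psi(a_k(\gamma_k))-|\theta_k|^p\big]\ge0\quad\text{for all }\gamma.\tag{3.2}$$

First take finite sets $\Phi_k\subset\Delta_k$ containing $0$, and let $\Phi$ be their product. A probability $\pi$ on $\Phi$ defines an information structure whose states are the points of its support, and in which agent $k$ observes $\gamma_k$. For a suitable selection we have $w=M\theta$. Lemma 2.4 then gives

$$\sum_k\mathbb E|\theta_k|^p\le K^p\sum_k\mathbb E\big|\mathbb E[r_k\mid\gamma_k]\big|^p.\tag{3.3}$$

Let $Z(\pi,a)$ be the $\pi$-expectation of the left side of (3.2). Restrict the values $a_k(\gamma_k)$ to a closed ball in $\operatorname{dom}\psi$ that contains maximizers in (3.1) for all $r$ with $|r|\le\max_{k,\gamma\in\Phi}|r_k(\gamma)|$. By (3.1) and (3.3), $\max_aZ(\pi,a)\ge0$ for every $\pi$. The function $Z$ is continuous, linear in $\pi$ and concave in $a$, on compact convex sets. The minimax theorem therefore supplies a single $a$ that satisfies (3.2) throughout $\Phi$.

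This $a$ obeys a bound that does not depend on $\Phi$:

$$|a_k(\gamma_k)|\le c'|\theta_k|^{p-1}.\tag{3.4}$$

For $p=1$ the bound is to be read as $|a_k|\le K$, which holds by construction. For $p>1$, taking $\gamma=0$ in (3.2) shows that $a_j(0)=0$ for all $j$. Taking $\gamma_j=0$ for $j\ne k$ then gives $\psi(a_k(\gamma_k))\le a_k(\gamma_k)\cdot\theta_k$, and (3.4) follows.

The families $a$ defined on the whole of the sets $\Delta_k$ and satisfying (3.4) form a compact convex set in the topology of pointwise convergence. Each instance of (3.2) defines a closed convex subset of it. Any finitely many of these subsets have a common point, obtained by extending a solution on a suitable $\Phi$ by zero. Hence the set $\mathcal A$ of families satisfying (3.2) and (3.4) everywhere is nonempty, compact and convex.

For real $s\ne0$ define

$$(U_sa)_k(\gamma_k)=\operatorname{sgn}(s)|s|^{1-p}a_k(s\gamma_k).$$

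The mapping $U_s$ preserves (3.4). Dividing (3.2) at $s\gamma$ by $|s|^p$ shows that it also preserves (3.2). These mappings are continuous and affine, and they commute. By the Markov–Kakutani theorem they have a common fixed point in $\mathcal A$, for which

$$a_k(s\gamma_k)=\operatorname{sgn}(s)|s|^{p-1}a_k(\gamma_k)\quad\text{for all }s\ne0.\tag{3.5}$$

In particular $a_k(0)=0$. Now drop $\psi\ge0$ from (3.2), multiply the $a_k$ by $\ell^p$, and restrict them to $\Gamma_k$. This gives $(\mathrm M_p)$, with multipliers that have the additional oddness expressed in (3.5).

*$(\mathrm M_\infty)$ implies $(\mathrm T_\infty)$.* Give $L$ the norm $\max_{k,\omega}\|\theta_k(\omega)\|_{(k)}$. It is equivalent to $\|\cdot\|_\infty$, with constants independent of $\mathcal I$. By Lemma 2.2 and (1.6), the operator $R_M-I$ has norm at most $\rho$ for every pure selection. This gives (2.3).

*$(\mathrm T_\infty)$ implies $(\mathrm M_\infty)$.* Call $(\mathcal I,M,\theta)$ *admissible* if $M$ is a selection and $\|R_M\theta\|_\infty<1$. Let $W_k$ be the set of all vectors $M_k(\tau)\theta_k(\tau)$ that occur in admissible triples. It contains $0$, is symmetric about $0$, and is bounded by Lemma 2.4. With $O_k$ the open Euclidean unit ball, define

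$$\Theta_k=O_k+\sum_{j\ne k}H_{kj}\operatorname{co}W_j.$$

This set is open, bounded, convex and symmetric, so it is the open unit ball of a norm $\|\cdot\|_{(k)}$. We claim that

$$M^0\theta^0\in W_k\quad\text{for all }\theta^0\in\Theta_k,\ M^0\in\operatorname{co}\mathcal M_k.\tag{3.6}$$

By symmetry we can write

$$\theta^0=v^0-\sum_i\lambda_i\sum_{j\ne k}H_{kj}w_j^i,$$

where $|v^0|<1$, $w_j^i\in W_j$, and the finitely many weights $\lambda_i>0$ sum to one. Each $w_j^i$ occurs at a type $\tau_j^i$ of some admissible triple. The disjoint union of these triples, mixed with any positive weights, is again admissible.

Add to this union new states $\omega_i$ with weights $\varepsilon\lambda_i$, and renormalize. For $j\ne k$, place $\omega_i$ in the cell $\tau_j^i$. For agent $k$, let the new states form one new cell, carrying $\theta^0$ and $M^0$. At the new type, $R_M\theta$ has the value $v^0$. At each old type its value changes by $O(\varepsilon)$. The enlarged triple is thus admissible for small $\varepsilon$, which proves (3.6).

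Choose $d$ with $\Theta_k\subset dO_k$ for all $k$. Suppose that $(\theta_j,w_j)\in\Delta_j$ and $\|\theta_j\|_{(j)}<1$ for $j\ne k$. By (3.6), the vector $y=\sum_{j\ne k}H_{kj}w_j$ satisfies $y+O_k\subset\Theta_k$. In particular $|y|<d$, so $(1+1/d)y\in\Theta_k$. By homogeneity, (1.6) holds with $\rho=d/(d+1)$. $\square$

**Corollary 3.1** (range of exponents). *The exponents $p$ for which $\bar x$ is $p$-stable form an interval, possibly empty. If it contains $\infty$, it contains all sufficiently large finite $p$.*

**Proof.** Suppose (2.3) holds at two exponents. The operators $R_M^{-1}\circ(\mathbb E_1,\dots,\mathbb E_N)$ act on all functions from $\Omega$ to $\mathbb R^{n_1+\cdots+n_N}$ and are uniformly bounded at both exponents. By the Riesz–Thorin theorem they are uniformly bounded at the exponents in between.

For the second assertion, use the norm $\max_k(\mathbb E\|\theta_k\|_{(k)}^p)^{1/p}$. By (1.6), $R_M-I$ has norm at most $\rho N^{1/p}$ for pure selections. This is less than one for large $p$. $\square$

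## 4 Application to special classes of games

Begin with scalar decisions, where each $C_k$ is an interval. Let $J$ be the set of agents for which $\bar z_k=0$ and $C_k$ is not a single point. The other agents do not move under small perturbations.

**Theorem 4.1** (scalar decisions). *Suppose $n_k=1$ for all $k$. For $1<p<\infty$, the equilibrium is $p$-stable if and only if there are weights $\lambda_k>0$ such that*

$$\sum_{k,j\in J}\lambda_k\operatorname{sgn}(w_k)|w_k|^{p-1}H_{kj}w_j>0\quad\text{for all nonzero }w\in\mathbb R^J.\tag{4.1}$$

*For $p=1$ and for $p=\infty$, it is $p$-stable if and only if there are weights $\lambda_k>0$ such that*

$$H_{kk}\lambda_k>\sum_{j\in J\setminus\{k\}}|H_{kj}|\lambda_j\quad\text{for all }k\in J.\tag{4.2}$$

**Proof.** For $k\notin J$ we have $\Gamma_k=\{0\}\times\mathbb R$. For $k\in J$ the cone $\Gamma_k$ contains $\mathbb R\times\{0\}$, and all its elements satisfy $w_ku_k\ge0$ by [12, Theorem 2.1]. The conditions (1.4) thus amount to $H_{kk}>0$ for $k\in J$. Both (4.1) and (4.2) imply this.

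Let $p<\infty$. If $\bar x$ is $p$-stable, then (3.5) forces $a_k(w_k,0)=\lambda_k\operatorname{sgn}(w_k)|w_k|^{p-1}$ for $k\in J$, with some real $\lambda_k$. Take $u=0$ in (1.5). The left side of (4.1) is then at least $\sum_k|w_k|^p$, and coordinate vectors show that $\lambda_k>0$.

Conversely, suppose this lower bound holds with positive weights. Take $a_k(w_k,u_k)=\lambda_k\operatorname{sgn}(w_k)|w_k|^{p-1}$ for $k\in J$ and $a_k=0$ otherwise. Since $a_ku_k\ge0$, we obtain (1.5). For $p>1$, compactness of the unit sphere makes the lower bound equivalent to (4.1) after rescaling the weights.

For $p=1$ the lower bound is equivalent to

$$\lambda_jH_{jj}-\sum_{k\in J\setminus\{j\}}\lambda_k|H_{kj}|\ge1\quad\text{for all }j\in J.$$

For necessity, take $w_j=1$ and $w_k=-\varepsilon\operatorname{sgn}H_{kj}$ for $k\ne j$, and let $\varepsilon\searrow0$. Sufficiency follows from the triangle inequality. By Perron–Frobenius theory, the existence of such weights and the existence of weights satisfying (4.2) say the same thing. Both mean that $H_{kk}>0$ on $J$ and that the $J\times J$ matrix with zero diagonal and entries $|H_{kj}|/H_{kk}$ has spectral radius less than one.

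For $p=\infty$, the norms have the form $|\cdot|/\mu_k$. Taking $u=0$ and $w_j=\pm\mu_j/H_{jj}$ for $j\in J$ in (1.6) gives (4.2) with $\lambda_j=\mu_j/H_{jj}$. Conversely, take $\mu_k=\lambda_kH_{kk}$ for $k\in J$ and $\mu_k$ large otherwise. Then (1.6) follows from (4.2), because $|H_{jj}w_j+u_j|\ge H_{jj}|w_j|$ for $j\in J$. $\square$

Condition (4.1) is strong accretivity in a weighted $\ell^p$ norm; see [3] for operator theory in non-Euclidean norms. For $p=2$ it is the Jacobian condition of Rosen [16]. His condition and diagonal dominance thus belong to one scale, and each member of the scale is exact for its own exponent.

**Example 4.2** (a sharp threshold in a strongly monotone game). Let $C_1=C_2=\mathbb R$, $\bar x=0$, and

$$f_1=\tfrac12x_1^2+\beta x_1x_2,\qquad f_2=\tfrac12x_2^2-\beta x_1x_2.$$

This game is strongly monotone for every $\beta$. Yet it is $p$-stable exactly when $|\beta|m_p<1$, where

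$$m_1=m_\infty=1,\qquad m_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}\quad(1<p<\infty).$$

Indeed, the substitution $(w_1,w_2)\mapsto(w_2,-w_1)$ interchanges the two weights in (4.1). Adding the two inequalities shows that equal weights may be used. The condition then reads $|\beta||t-t^{p-1}|<1+t^p$ on $[0,1]$. The extreme exponents are covered by (4.2).

Thus all $\beta$ are allowed only when $p=2$. For $p=4$ the threshold is $|\beta|<2\sqrt2$. The constant $m_p$ is familiar from the study of the numerical index of $\ell^p$ spaces [10].

Next let the sets $C_k$ be polyhedral, with critical cones $K_k=\{w\in T_{C_k}(\bar x_k)\mid w\perp\bar z_k\}$, and suppose these cones are subspaces. Under public tilts, strong metric regularity then asks only for $H$ to be nonsingular relative to their product, as in [14, Conjecture 3.5]. Under private tilts a linear matrix inequality takes the place of nonsingularity.

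**Theorem 4.3** (critical subspaces). *Suppose every $C_k$ is polyhedral and every $K_k$ is a subspace. The following are equivalent.*

*(a) The equilibrium is $p$-stable for some $p\in[1,\infty]$.*

*(b) It is $2$-stable.*

*(c) Each $H_{kk}$ is positive definite on $K_k$, and there are linear mappings $\Lambda_k:K_k\to K_k$, not necessarily symmetric, such that*

$$\sum_k\Lambda_kw_k\cdot(Hw)_k>0\quad\text{for all nonzero }w\in K_1\times\cdots\times K_N.\tag{4.3}$$

**Proof.** By the reduction lemma [6, 2E.4], $\operatorname{gph}N_{C_k}$ is locally a translate of $K_k\times K_k^\perp$. Hence $\Gamma_k=K_k\times K_k^\perp$, and (1.4) is positive definiteness of $H_{kk}$ on $K_k$. Under (c), a common multiple of the functions $\Lambda_kw_k$ satisfies $(\mathrm M_2)$. So (c) implies (b), which implies (a).

Assume (a). By Corollary 3.1 we may take $p$ finite. Each $b_k$ is affine near $0$, so $\mathcal M_k$ consists of one matrix $M_k$.

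Suppose (4.3) has no solution. Then the linear space of quadratic forms appearing in it misses the open cone of positive definite forms. Separation gives a nonzero covariance on $K_1\times\cdots\times K_N$ under which all these forms have mean zero. Let $w$ be a centered Gaussian vector with that covariance. (Gaussian moment restrictions are used in a similar way in [1].)

The projection of $(Hw)_k$ onto $K_k$ is uncorrelated with $w_k$, hence independent of it. It follows that $u_k=-\mathbb E[(Hw)_k\mid w_k]$ lies in $K_k^\perp$. Put $\theta_k=H_{kk}w_k+u_k$. Then $w_k=M_k\theta_k$, so $\theta$ is not almost surely zero, and

$$\theta_k+\mathbb E[(BM\theta)_k\mid w_k]=0.$$

Take increasing finite partitions $\mathcal P_k^\nu$ that generate the $\sigma$-field of $w_k$. Together they define an information structure for each $\nu$. The functions $\theta_k^\nu=\mathbb E[\theta_k\mid\mathcal P_k^\nu]$ converge to $\theta_k$ in $L^p$, whereas

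$$(R_M\theta^\nu)_k=\mathbb E\big[(BM(\theta^\nu-\theta))_k\mid\mathcal P_k^\nu\big]\to0\quad\text{in }L^p.$$

This contradicts $(\mathrm T_p)$. $\square$

When $H$ is symmetric, as in a team or a potential game, the multipliers can be named outright for arbitrary convex sets.

**Theorem 4.4** (symmetric interactions). *Suppose $H$ is symmetric. Then $\bar x$ is $p$-stable for some $p$ if and only if it is $2$-stable, and this holds if and only if*

$$w\cdot[Hw+u]>0\quad\text{whenever }w\ne0\text{ and }(w_k,u_k)\in\Gamma_k\text{ for all }k.\tag{4.4}$$

**Proof.** Each of the three properties implies (1.4), so we may assume it. For a block diagonal matrix $M$ with blocks in $\operatorname{co}\mathcal M_k$, let $A_M=I+M^{1/2}BM^{1/2}$. If $w=M\theta$, $u_k=\theta_k-H_{kk}w_k$ and $\xi=M^{1/2}\theta$, then

$$w\cdot[Hw+u]=\xi\cdot A_M\xi.\tag{4.5}$$

Assume (4.4), and let the blocks of $M$ lie in the sets $\mathcal M_k$. By Lemma 2.2, $A_M$ is positive definite on the range of $M$. On the kernel of $M$ it is the identity. By compactness it is positive definite uniformly in such $M$. Thus a multiple of $a_k=w_k$ satisfies (1.5), with $p=2$, for the pairs coming from the sets $\mathcal M_k$. As noted in Section 3, this gives $(\mathrm T_2)$.

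Now suppose (4.4) fails. By Lemma 2.2 and (4.5), some $A_M$ is not positive definite. Then $BM$ has a real eigenvalue $-1/t$ with $0<t\le1$. Let $\theta^0$ be a corresponding eigenvector.

Take independent random signs $s,\varepsilon_1,\dots,\varepsilon_N$ with $\mathbb Es=0$ and $\mathbb E\varepsilon_k=\sqrt t$. Let agent $k$ observe $s_k=s\varepsilon_k$. Then $\mathbb E_ks_j=ts_k$ for $j\ne k$, so $\theta_k=s_k\theta_k^0$ satisfies $R_M\theta=0$. By Lemma 2.4, $(\mathrm T_p)$ fails for every $p$. $\square$

If all the $f_k$ equal one function $f$, then (4.4) is the strong second-order condition for minimizing $f$ over $C_1\times\cdots\times C_N$. By Theorem 2.1, a team equilibrium is therefore $2$-stable exactly when it is a tilt-stable local minimizer for the team as a whole. This is a constrained local counterpart of the symmetric case in [11].

One might hope to handle every polyhedral game by applying Theorem 4.3 face by face. The last example shows that this fails.

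**Example 4.5** (instability from a coin toss). Let $C_1=\mathbb R^2_+$, $C_2=\mathbb R^2$, $\bar x=0$, and

$$f_1=\tfrac12x_1\cdot Qx_1-x_1\cdot x_2,\qquad f_2=\tfrac12|x_2|^2-x_2\cdot Ax_1,$$

where

$$Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\16&0\end{pmatrix}.$$

Each cost is strongly convex in the agent's own decision. Under public tilts, eliminating $x_2$ leaves a linear complementarity problem with matrix $Q-A$. That matrix is triangular with positive diagonal, so the equilibrium is unique and Lipschitz in the tilts. Here

$$\mathcal M_1=\{0,\ \operatorname{diag}(\tfrac12,0),\ \operatorname{diag}(0,\tfrac12),\ Q^{-1}\},\qquad\mathcal M_2=\{I\}.$$

Replace $C_1$ by the span of any one of its faces. This leaves a single one of the four matrices, say $M_1$, and the equation $R_M\theta=v$ reduces to

$$\theta_1-AM_1\mathbb E_1\mathbb E_2\theta_1=v_1+\mathbb E_1v_2.$$

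On functions constant on the cells of $\mathcal P_1$, the operator $\mathbb E_1\mathbb E_2$ is self-adjoint with spectrum in $[0,1]$. Diagonalizing it shows that $(\mathrm T_2)$ is passed provided $I-tAM_1$ is nonsingular for all $t\in[0,1]$. For the first three matrices, $AM_1$ is nilpotent. For the fourth,

$$\det(Q-tA)=4-(1-t)(1-16t)\ge3.$$

All four face games are therefore $2$-stable.

The original game, however, is not $p$-stable for any $p$. The matrix $\frac14I$ belongs to $\operatorname{co}\mathcal M_1$, and $\frac14A$ has the eigenvalue $1$, so the corresponding $R_M$ is singular. By the proof of Lemma 2.4, the failure already occurs when agent 1 observes a fair coin and agent 2 observes nothing.

Whether $(\mathrm M_p)$ can be reduced to a finite algebraic test for general polyhedral sets is left open.
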